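\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\def\vs{\vskip 0.2cm}
\def\n{\noindent}
\def\bE{{\mathbb E}}
\def\bN{{\mathbb N}}
\def\bR{{\mathbb R}}
\def\CL{{\cal L}}
\def\s{\sigma}
\def\vep{\varepsilon}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}

\begin{document}
\title{On determination of compound Poisson distribution\\ by asymptotics of its high moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_k(x)$ be the moments of a compound Poisson sum with fixed intensity $x$ and positive weights distributed as $X$. We ask whether the sequence $M_k(x)$, known only up to a factor $1+o(1)$ as $k\to\infty$, determines the distribution among all distributions of this kind. We show that it does if the Cram\'er transform $I$ of $X$ satisfies $\int^\infty I(t)t^{-3}dt=\infty$, in particular if $X$ is sub-Gaussian. For weights with an eventually log-concave density $e^{-Q}$, the condition $\int^\infty Q(t)t^{-3}dt=\infty$ is necessary and sufficient.

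For integer-valued weights the threshold is different. The distribution is determined if $n^4P(X=n)^{1/n}\to0$. Under a ratio condition on the moments of $X$, it is not determined if the lower limit of this sequence is positive. Finally, for sub-Gaussian weights we find the accuracy in $M_k(x)$ that is equivalent to the knowledge of the L\'evy measure above a given level smaller than the essential supremum of $X$.
\end{abstract}

\section{Introduction, main results and discussion}

Let $X,X_1,X_2,\dots$ be i.i.d. positive random variables with finite moments $V_j=\bE X^j$, and let $N_x$ be an independent Poisson random variable with mean $x>0$. The sum
$$
Y=X_1+\dots+X_{N_x}
\eqno(1.1)
$$
has the compound Poisson distribution with L\'evy measure $\nu=xP_X$. Its moments are the weighted Bell polynomials
$$
M_k=M_k(x)=\bE Y^k=k!\sum_{l_1+2l_2+\dots+kl_k=k}\ \prod_{j=1}^k\frac{(xV_j)^{l_j}}{(j!)^{l_j}\,l_j!}.
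\eqno(1.2)
$$
For $X=1$ and $x=1$ these are the Bell numbers.

The behavior of (1.2) for large $k$ was studied by Khorunzhiy \cite{Kh}. Put $H(u)=\bE e^{uX}$ and define $u_k\ge0$ by
$$
x\,u_kH'(u_k)=k.
\eqno(1.3)
$$
For fixed $x$ and under several regularity conditions on $H$, the formula of \cite{Kh} reads
$$
M_k(x)=\left(\frac{k}{eu_k}\right)^k\frac{\exp\{x(H(u_k)-1)\}}{\sqrt{1+u_kH''(u_k)/H'(u_k)}}\,(1+o(1)),\quad k\to\infty.
\eqno(1.4)
$$
The examples of \cite{Kh} show that the leading term of $M_k^{1/k}$ remembers little about the weights. For instance, centered Bernoulli and triangular weights on $[-1,1]$ give the same leading term for the even moments. It is natural to ask how much is remembered by the full asymptotics: {\it can two different compound Poisson distributions have asymptotically equivalent moments?}

Denote by $\CL$ the set of non-zero finite measures on $(0,\infty)$ with finite moments of all orders. Quantities related to a second measure $\tilde\nu\in\CL$ are marked by a tilde. We call $\nu\in\CL$ {\it asymptotically determinate} if $\tilde\nu=\nu$ is the only element of $\CL$ such that
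$$
\tilde M_k/M_k\to1,\quad k\to\infty.
\eqno(1.5)
$$
Nothing further is assumed about the mass, the support or the tail of $\tilde\nu$. The restriction to compound Poisson laws is essential, because one can rearrange the law of $Y$ on a bounded interval without affecting the asymptotics of $M_k$.

Several uniqueness problems are close to this one. In the classical moment problem, with the conditions of Carleman and Krein (see \cite{Lin}), the moments are known exactly. Korenblum, Mascuilli and Panariello \cite{KMP}, extending a theorem of Mikusi\'nski \cite{Mik}, allow additive errors of exponential size, which are far smaller than the errors permitted by (1.5). Ibragimov \cite{Ib}, generalizing a result of Rossberg, proved that under an analyticity condition an infinitely divisible law is determined by a non-zero restriction to a half-line (see also \cite{OU}). Riedel \cite{Ri} showed that the normal law is determined among infinitely divisible laws by the asymptotics of one tail. In the opposite direction, for subexponential weights the tail of $Y$ is equivalent to that of $\nu$ \cite{EGV}, so that no uniqueness can be expected. We are not aware of earlier work on problem (1.5).

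\vs
Let $b\in(0,\infty]$ be the essential supremum of $X$. Our condition of uniqueness is
$$
\int_1^\infty\frac{I(t)}{t^3}\,dt=\infty,\quad\hbox{where}\quad I(t)=\sup_{u\ge0}\big(ut-\ln H(u)\big)\in[0,\infty].
\eqno(1.6)
$$
It implies that $H$ is finite everywhere, since otherwise $I(t)=O(t)$. It holds when $X$ is {\it sub-Gaussian}, that is, when $\bE e^{cX^2}<\infty$ for some $c>0$. Indeed, in this case $H(u)\le Ce^{u^2/4c}$ and $I(t)\ge ct^2-\ln C$.

\vs\n{\bf Theorem 1.1.} {\it Assume (1.6). Let $\tilde\nu\in\CL$ and $0\le a<b$. If
$$
\ln\big(\tilde M_k/M_k\big)=O\big(e^{au_k}\big),\quad k\to\infty,
\eqno(1.7)
$$
then $\tilde\nu=\nu$ on $(a,\infty)$. In particular, if $\ln(\tilde M_k/M_k)$ is bounded, then $\tilde\nu=\nu$, and so $\nu$ is asymptotically determinate.

If $X$ is sub-Gaussian, then the converse is also true: the equality $\tilde\nu=\nu$ on $(a,\infty)$ implies (1.7).}

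\vs
To construct different laws with equivalent moments, we need one regularity assumption, namely the existence of the limit
$$
\gamma=\lim_{j\to\infty}\frac{V_{j+1}}{jV_j}\in[0,\infty].
\eqno(1.8)
$$
Simple sufficient conditions for it are given in Lemma 5.1.

\vs\n{\bf Theorem 1.2.} {\it Assume that the limit (1.8) exists. If $\gamma=0$, assume also that there are $t_0\ge1$ and a measurable function $Q\ge0$ such that
$$
P_X(dt)\ge e^{-Q(t)}dt\ \hbox{ on }[t_0,\infty)\quad\hbox{and}\quad\int_{t_0}^\infty\frac{Q(t)}{t^3}\,dt<\infty.
\eqno(1.9)
$$
Then for every $r\in\bN$ there is a positive random variable $\tilde X$ with finite moments such that $P_{\tilde X}\ne P_X$, $\tilde V_j=V_j$ for $j\le r$, and $\tilde M_k(x)/M_k(x)\to1$ for every fixed $x>0$.}

\vs
Condition (1.9) requires an absolutely continuous component. The next statement shows that for lattice weights the threshold really lies elsewhere. The competing measure $\tilde\nu$ is still an arbitrary element of $\CL$.

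\vs\n{\bf Theorem 1.3.} {\it Let $X$ take values in $\bN=\{1,2,\dots\}$ and put $p_n=P(X=n)$.

i) Let $n^4p_n^{1/n}\to0$. If $\tilde\nu\in\CL$ and $\ln(\tilde M_k/M_k)$ is bounded, then $\tilde\nu=\nu$.

ii) If $\liminf_{n\to\infty}n^4p_n^{1/n}>0$ and the limit (1.8) exists, then the conclusion of Theorem 1.2 holds.}

\vs
We illustrate these theorems by three corollaries. In each of them $x>0$ is arbitrary and fixed.

\vs\n{\bf Corollary A.} {\it Let $b<\infty$, let $\tilde\nu\in\CL$ differ from $\nu$, and let $a^*\in(0,\infty]$ be the supremum of the support of $\tilde\nu-\nu$. Then
$$
\min\left\{1,\ \limsup_{k\to\infty}\frac{\ln^+|\ln(\tilde M_k/M_k)|}{\ln k}\right\}=\min\left\{1,\ \frac{a^*}{b}\right\}.
\eqno(1.10)
$$}

For example, the Poisson law with mean 1 is the only law of the form (1.1) whose moments agree with the Bell numbers up to a factor $\exp\{\pm k^{o(1)}\}$.

\vs\n{\bf Corollary B.} {\it Suppose that on some half-line $[t_0,\infty)$ the law of $X$ has a density $e^{-Q}$ with $Q$ finite and convex. Then $\nu$ is asymptotically determinate if and only if
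$$
\int^\infty Q(t)\,t^{-3}\,dt=\infty.
$$
In particular, a density equal to $C\exp\{-t^2/(\ln t)^\beta\}$ for large $t$ gives an asymptotically determinate measure exactly when $\beta\le1$. The density $Ct^{m-1}\exp\{-t^\alpha\}$ with $m,\alpha>0$ does so exactly when $\alpha\ge2$.}

\vs\n{\bf Corollary C.} {\it If $p_n=C\mu^n/(n!)^\beta$, $n\in\bN$, with $\mu,\beta>0$, then $\nu$ is asymptotically determinate if and only if $\beta>4$. If $p_n=C\exp\{-n^\alpha\}$ with $\alpha>1$, then $\nu$ is asymptotically determinate.}

\vs
Thus the dividing line is not the usual one between light and heavy tails. For the density $C\exp\{-t^{3/2}\}$ the function $H$ is entire and $Y$ is determined by its exact moments, but it is not determined by their asymptotics. If the same function is used as a probability mass function on $\bN$, uniqueness is restored.

The integral in (1.6) is known in function theory. A condition of the same form appears in the uniqueness theorem of Vul \cite{Vul} for a cosine transform arising in spectral theory; see the exposition of Sodin \cite{So}. Lemmas 2.2 and 3.3 below should be regarded as Laplace-transform versions of that theorem and of its sharpness, and we prove them in the form we need. The new points are the passage between the moments and their generating functions, which is made in both directions without using (1.4), and the lattice threshold, which comes from the positivity of $\tilde\nu$. We do not obtain a criterion for an arbitrary law of $X$, and we do not know whether assumption (1.8) can be dropped.

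Theorems 1.1, 1.2 and 1.3 are proved in Sections 2, 3 and 4. Section 5 contains the classical facts that we use, the proofs of the corollaries, and two supplements on symmetric weights and on tails. The letters $c$ and $C$ denote positive constants that may depend on the measures involved and may change from line to line.

\section{Proof of Theorem 1.1}

The starting point is the identity
$$
G(u)=\sum_{k=0}^\infty M_k\frac{u^k}{k!}=\exp\left\{\int(e^{ut}-1)\,d\nu(t)\right\}.
\eqno(2.1)
$$
It holds for formal power series, and also for every $u\ge0$ with values in $[1,\infty]$. Throughout the paper we write $\s=\tilde\nu-\nu$ and, whenever the integrals converge,
$$
L(u)=\int e^{ut}d\s(t),\qquad D(u)=L(u)-L(0),
\eqno(2.2)
$$
so that $\tilde G=Ge^D$.

\subsection{Auxiliary random variables}

Let $H$ be finite everywhere and put $K(u)=xuH'(u)$. This function increases from $0$ to $\infty$, and $K(u_k)=k$. Since $H'$ is log-convex,
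$$
K(u+1)\ge qK(u),\quad u\ge0,\qquad\hbox{where } q=H'(1)/H'(0)>1.
\eqno(2.3)
$$

\vs\n{\bf Lemma 2.1.} {\it Let $H$ be finite everywhere, let $0\le a<b$, and assume (1.7). Then for all $u\ge0$
$$
|L(u)|\le Ce^{au}\quad\hbox{and}\quad\int e^{ut}d|\s|(t)\le CH(u).
\eqno(2.4)
$$}

\n{\it Proof of Lemma 2.1.} Put $\vep_k=\ln(\tilde M_k/M_k)$, so that $|\vep_k|\le Ce^{au_k}$ for all $k\ge0$. Fix $a'\in(a,b)$. We have $H'(u)\ge ce^{a'u}$, and (1.3) gives $e^{a'u_k}\le Ck$ for $k\ge1$. Hence $u_k=O(\ln k)$ and $|\vep_k|\le Ck^{a/a'}$.

For $u>0$ we introduce, as in \cite{Kh}, a random variable $Z$ with
$$
P(Z=k)=\frac{M_ku^k}{k!\,G(u)},\quad k\ge0.
$$
Then $\bE Z=K(u)$ and $\tilde G(u)/G(u)=\bE\exp\{\vep_Z\}$. Let $A$ be the set of $k$ with $u_k\le u+2$, that is, with $k\le K(u+2)$. On this set $|\vep_k|\le Ce^{au}$. By Markov's inequality and (2.3), $P(Z\in A)\ge1-q^{-2}$.

For $k\notin A$ we use the bound $M_k/k!\le G(u_k)u_k^{-k}$ and the equality $(\ln G)'(s)=K(s)/s$ to get
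$$
\ln P(Z=k)\le-\int_u^{u_k}\frac{k-K(s)}{s}\,ds\le-\Big(1-\frac1q\Big)\frac{k}{u_k}.
$$
In the last step we kept only the interval $[u_k-2,u_k-1]$, where $K(s)\le k/q$. Therefore
$$
\sum_{k\notin A}e^{\vep_k}P(Z=k)\le\sum_{k\ge1}\exp\{Ck^{a/a'}-ck/u_k\}<\infty,
$$
and the last sum does not depend on $u$. It follows that
$$
(1-q^{-2})\exp\{-Ce^{au}\}\le\tilde G(u)/G(u)\le\exp\{Ce^{au}\}+C.
$$
Thus $\tilde\nu$ has all exponential moments and $|D(u)|\le Ce^{au}$, which gives the first bound in (2.4). The second follows from $\int e^{ut}d|\s|\le2xH(u)+L(u)$ and $e^{au}\le H(u)/P(X>a)$. \hfill$\Box$

\subsection{Uniqueness for the Laplace transform}

\n{\bf Lemma 2.2.} {\it Let $H$ be the moment generating function of a positive random variable satisfying (1.6), and let $a\ge0$. If a finite signed measure $\s$ on $(0,\infty)$ satisfies (2.4), then $\s$ vanishes on $(a,\infty)$.}

\vs\n{\it Proof of Lemma 2.2.} Consider the analytic functions
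$$
S(z)=\int\frac{d\s(t)}{z-t},\quad\im z>0,\qquad B(z)=\int_0^\infty e^{-zu}L(u)\,du,\quad\re z>a.
$$
We split the last integral at an arbitrary point $U\ge0$ and apply Fubini's theorem on $[0,U]$. This gives
$$
S(z)-B(z)=\int\frac{e^{U(t-z)}}{z-t}\,d\s(t)-\int_U^\infty e^{-zu}L(u)\,du.
$$
If $\re z\ge a+1$ and $\im z\ge1$, then by (2.4) the modulus of each term on the right is at most $CH(U)e^{-U(\re z-a)}$. Taking the infimum over $U$, we obtain
$$
|S(z)-B(z)|\le C\exp\{-I(\re z-a)\}.
$$

The function $f(w)=(S-B)(a+1+i+\sqrt w)$ is therefore bounded and analytic in the upper half-plane, and it is continuous up to the real axis. As $I$ is non-decreasing, $\ln|f(t^2)|\le C-I(t)$ for $t>0$. By (1.6),
$$
\int_1^\infty\frac{\ln|f(w)|}{w^2}\,dw=2\int_1^\infty\frac{\ln|f(t^2)|}{t^3}\,dt=-\infty,
$$
and so $f\equiv0$ by fact (F1) of Subsection 5.1. Hence $S=B$ whenever $\re z>a$ and $\im z>0$. Since $B$ is real on $(a,\infty)$, we have $\im S(t+i\vep)\to0$ as $\vep\to0+$, locally uniformly in $t>a$. The Stieltjes inversion formula completes the proof. \hfill$\Box$

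\subsection{Ratios of consecutive moments}

In this subsection $\nu$ is any element of $\CL$. We put
$$
c_k=M_k/k!,\qquad\theta_k=c_{k-1}/c_k=kM_{k-1}/M_k.
$$
Differentiation of (2.1) gives the well-known recurrence
$$
M_k=\sum_{j=1}^k\binom{k-1}{j-1}xV_jM_{k-j}.
\eqno(2.5)
$$

\vs\n{\bf Lemma 2.3.} {\it We have $\theta_k=O(\ln k)$. Moreover, for all large $k$,
$$
\int\tau\theta_k\,e^{\tau\theta_k}\,d\nu(t)\le2k,\quad\hbox{where }\ \tau=\min\{t,k^{1/4}\}.
\eqno(2.6)
$$}

\n{\it Proof of Lemma 2.3.} The sequence $M_k$ is log-convex, so $M_{k-j}/M_k\ge(\theta_k/k)^j$. Substituting this into (2.5), we get
$$
\int t\theta_k\left(1+\frac{t\theta_k}{k}\right)^{k-1}d\nu(t)\le k.
\eqno(2.7)
$$
Choose $\delta>0$ with $\nu([\delta,\infty))>0$. If $\theta_k\ge1$, then (2.7) gives $(1+\delta\theta_k/k)^{k-1}\le Ck$. This proves that $\theta_k=O(\ln k)$. Consequently $(k-1)\ln(1+\tau\theta_k/k)=\tau\theta_k+o(1)$ uniformly in $0\le\tau\le k^{1/4}$. Replacing $t$ by $\tau$ in the integrand of (2.7), we obtain (2.6). \hfill$\Box$

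\subsection{End of the proof of Theorem 1.1}

The first assertion follows from Lemmas 2.1 and 2.2.

To prove the converse, let $\bE e^{cX^2}<\infty$ and let $\nu^0\in\CL$ be the common restriction of $\nu$ and $\tilde\nu$ to $(a,\infty)$. We mark the quantities related to $\nu^0$ by the superscript $0$. Since $\theta_k^0=O(\ln k)$, we have $t\theta_k^0e^{t\theta_k^0}\le e^{ct^2}$ for $t>k^{1/4}$ and large $k$. Together with (2.6), this gives $\int t\theta_k^0e^{t\theta_k^0}d\nu^0\le Ck$. The integrand increases in $t$, so its integral with respect to $\nu$ is at most $1/P(X>a)$ times as large. Thus $K(\theta_k^0)\le Ck=CK(u_k)$. By (2.3), there is $C_1$ such that $\theta_k^0\le u_k+C_1$ for all $k\ge1$. As $u_k$ increases,
$$
c^0_{k-j}\le c_k^0\,(u_k+C_1)^j,\quad0\le j\le k.
$$

Now $G=G^0G^1$, where $G^1(u)=\exp\{\int_{(0,a]}(e^{ut}-1)d\nu\}$ has non-negative coefficients and constant term 1. Hence
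$$
c_k^0\le c_k\le c_k^0\,G^1(u_k+C_1)\le c_k^0\exp\{Ce^{au_k}\}.
$$
In the same way, $c_k^0\le\tilde c_k\le c_k^0\exp\{Ce^{au_k}\}$, and (1.7) follows. \hfill$\Box$

\section{Proof of Theorem 1.2}

Suppose that $|\s|$ has all exponential moments, and write $e^{D(z)}=\sum_{j\ge0}f_jz^j$, where $f_0=1$. By (2.1),
$$
\frac{\tilde M_k}{M_k}=\sum_{j=0}^kf_j\frac{c_{k-j}}{c_k},\qquad\frac{c_{k-j}}{c_k}=\theta_k\theta_{k-1}\cdots\theta_{k-j+1}.
\eqno(3.1)
$$
We first find the limit of $\theta_k$, and then choose $\s$ so that $D$ vanishes at this limit. The main work is in the case when the limit is infinite.

\subsection{Ratio limit and the case $\gamma>0$}

Statements of the following type are known in combinatorics (see \cite{BB}). In our setting Lemma 2.3 gives a short proof.

\vs\n{\bf Lemma 3.1.} {\it If the limit (1.8) exists, then $\theta_k\to1/\gamma\in[0,\infty]$ for every $x>0$.}

\vs\n{\it Proof of Lemma 3.1.} Put $\beta_j=xV_j/(j-1)!$, so that $\beta_{j+1}/\beta_j\to\gamma$. Relation (2.5) takes the form $kc_k=\sum_{j=1}^k\beta_jc_{k-j}$. Thus the numbers $\pi_{k,j}=\beta_jc_{k-j}/(kc_k)$, $1\le j\le k$, are positive and sum to one. By Lemma 2.3, $\pi_{k,j}=O(k^{-1}(\ln k)^j)\to0$ for each fixed $j$. The recurrence for $k+1$ now gives
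$$
\frac{k+1}{k\,\theta_{k+1}}=\frac{\beta_1}{k}+\sum_{j=1}^k\pi_{k,j}\frac{\beta_{j+1}}{\beta_j}\longrightarrow\gamma.
$$
\hfill$\Box$

Let $\gamma>0$. Then $X$ is unbounded, and there are $r+3$ disjoint bounded intervals of positive $P_X$-measure. Some non-zero linear combination $\psi$ of their indicators is orthogonal, with respect to $P_X$, to the functions $1,t,\dots,t^r$ and $e^{t/\gamma}$. We normalize it so that $|\psi|\le1$ and put $P_{\tilde X}=(1+\psi)P_X$. Then $D$ is entire and $D(1/\gamma)=0$. The sequence $\theta_k$ is bounded, so dominated convergence in (3.1) yields $\tilde M_k/M_k\to e^{D(1/\gamma)}=1$ (this step is Schur's classical lemma on products of power series). This proves Theorem 1.2 for $\gamma>0$.

\subsection{Perturbation lemma}

From now on $\gamma=0$. Then $H$ is entire and $\theta_k\to\infty$. Let $\rho$ be a finite, non-negative and non-decreasing function such that
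$$
P(X\ge t)\ge e^{-t\rho(t)},\quad t\ge1.
\eqno(3.2)
$$
Since $H$ is entire, $\rho(t)\to\infty$.

\vs\n{\bf Lemma 3.2.} {\it Assume $\gamma=0$ and (3.2). If $\tilde\nu\in\CL$ is such that
$$
\int_{[1,\infty)}e^{t(\rho(4t)+3)}\,d|\s|(t)<\infty
\eqno(3.3)
$$
and $D(u)\to0$ as $u\to+\infty$, then $\tilde M_k/M_k\to1$.}

\vs\n{\it Proof of Lemma 3.2.} By (3.3), $|\s|$ has all exponential moments. Put
$$
w=w_k=1+\max_{l\le k}\theta_l=O(\ln k).
$$

{\it Step 1. Bounds in the disk $|z|\le w$.} Let $k$ be large, so that $\theta_k\ge1$. For $1\le t\le k^{1/4}$, relations (2.6) and (3.2) give $xe^{t(\theta_k-\rho(t))}\le2k$. The choice $t=k^{1/4}$ shows that $\theta_k\le\rho(k^{1/4})+1$ for large $k$. Consequently
$$
e^{t(\theta_k-1-\rho(t))}\le Ck\quad\hbox{for all }t\ge1.
$$
The maximum in the definition of $w$ is attained at an index that tends to infinity with $k$. Hence, for large $k$, we may replace $\theta_k$ by $w-1$ in this bound. Applying it at the point $4t$ and taking the fourth root, we get
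$$
e^{tw}\le Ck^{1/4}e^{t(\rho(4t)+2)},\quad t\ge1/4.
$$
In particular, $e^{tw}\le Ck^{1/4}$ for $0<t\le1$. By (3.3), $\int(1+t)e^{tw}d|\s|\le Ck^{1/4}$, and so
$$
\max_{|z|\le w}\big(|D(z)|+|D'(z)|\big)\le Ck^{1/4},\qquad\sum_{j\ge0}|f_j|w^j\le\exp\{Ck^{1/4}\}.
\eqno(3.4)
$$
For the last bound we used that $|f_j|$ does not exceed the $j$-th Taylor coefficient of $\exp\{\int(e^{zt}-1)d|\s|\}$.

\vs
{\it Step 2. A change of measure.} Let $\bE_k$ be the expectation with respect to the probability measure with density $Y^k/M_k$, and put $\Theta=k/Y$. Define
$$
\kappa_j=\frac{k!}{(k-j)!\,k^j}\le1,\qquad J_k(\theta)=\sum_{j=0}^k\kappa_jf_j\theta^j.
$$
Then $\kappa_j\bE_k\Theta^j=c_{k-j}/c_k$ for $j<k$. For $j=k$ the right-hand side has to be multiplied by $P(Y>0)=1-e^{-x}$. In all cases $\kappa_j\bE_k\Theta^j\le(w-1)^j$, and (3.1) becomes
$$
\tilde M_k/M_k=\bE_kJ_k(\Theta)+e^{-x}f_k/c_k.
\eqno(3.5)
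$$
The last term tends to zero, because $|f_k|/c_k\le|f_k|(w-1)^k\le\exp\{Ck^{1/4}-k/w\}$.

Let $m=\lfloor\sqrt k\rfloor$, so that $\kappa_m\ge1-m(m-1)/(2k)\ge1/2$. We claim that
$$
\kappa_j\bE_k\big[\Theta^j;\ \Theta>w\big]\le2w^j(1-1/w)^m,\quad0\le j\le k.
$$
For $j\ge m$ this follows from the bound by $(w-1)^j$. For $j<m$ it follows from the inequality $\Theta^j\le w^{j-m}\Theta^m$ on the event $\Theta>w$. By (3.4),
$$
\bE_k\big[\,|J_k(\Theta)-1|;\ \Theta>w\big]\le2\exp\{Ck^{1/4}-m/w\}\to0.
\eqno(3.6)
$$

\vs
{\it Step 3. The main contribution.} The number $J_k(\theta)$ is $k!/k^k$ times the coefficient of $z^k$ in $e^{D(\theta z)+kz}$. Therefore
$$
J_k(\theta)=\int_{-\pi}^\pi e^{D(\theta e^{i\phi})}\,\Phi_k(\phi)\,d\phi,\qquad\Phi_k(\phi)=\frac{k!}{2\pi k^k}\exp\{ke^{i\phi}-ik\phi\}.
$$
The kernel $\Phi_k$ has integral 1. By Stirling's formula $|\Phi_k(\phi)|\le C\sqrt k\,e^{-2k\phi^2/\pi^2}$, so its $L^1$-norm is bounded.

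Let $0\le\theta\le w$. By (3.4), the arcs $|\phi|>k^{-1/3}$ contribute at most $C\sqrt k\exp\{Ck^{1/4}-ck^{1/3}\}$, which tends to zero. For $|\phi|\le k^{-1/3}$ we have
$$
|D(\theta e^{i\phi})-D(\theta)|\le Cwk^{-1/12}\to0.
$$
Since $D$ is bounded on $[0,\infty)$, it follows that
$$
\sup_{0\le\theta\le w}\big|J_k(\theta)-e^{D(\theta)}\big|\to0.
\eqno(3.7)
$$

Finally, $\bE_k\Theta^{-1}=(k+1)/(k\theta_{k+1})\to0$ by Lemma 3.1. Thus $\Theta\to\infty$ in probability, and $\bE_k|e^{D(\Theta)}-1|\to0$. Together with (3.5), (3.6) and (3.7), this proves the lemma. \hfill$\Box$

\subsection{Construction of the perturbation}

As in the usual proof of Krein's criterion, we use an outer function. The half-plane of that proof is replaced here by a quadrant.

\vs\n{\bf Lemma 3.3.} {\it Let $t_0\ge1$ and let $W\ge0$ be a measurable function on $[t_0,\infty)$ such that $W(t)/t\to\infty$ and $\int_{t_0}^\infty W(t)t^{-3}dt<\infty$. For every $r\in\bN$ there is a real function $g$ on $[t_0,\infty)$, not almost everywhere zero, such that $|g|\le e^{-W}$ and
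$$
\int_{t_0}^\infty t^jg(t)\,dt=0,\quad0\le j\le r,\qquad\lim_{u\to+\infty}\int_{t_0}^\infty e^{ut}g(t)\,dt=0.
$$}

\n{\it Proof of Lemma 3.3.} By Fubini's theorem, we can fix $T>t_0$ such that $\int_T^{T+1}W(t)(t-T)^{-1/2}dt<\infty$. The function $\zeta(z)=z/\sqrt{T^2-z^2}$ maps the domain $\{\re z>0\}\setminus[T,\infty)$ conformally onto the right half-plane, and it is real on $(0,T)$. It sends the positive imaginary axis to the segment $(0,i)$. It sends a point $t$ of the upper side of the slit to $iy(t)$, where $y(t)=t/\sqrt{t^2-T^2}>1$. Put $h(y(t))=W(t)$ for $t>T$, and $h=0$ on $[0,1]$. Then
$$
\int_0^\infty\frac{h(y)}{1+y^2}\,dy=\int_T^\infty\frac{T^2\,W(t)}{(2t^2-T^2)\sqrt{t^2-T^2}}\,dt<\infty.
$$
Let $F$ be the composition of the outer function from (F2) with $\zeta$, and let $\Pi$ be the open first quadrant. Then $|F|\le1$ and $F$ is real on $(0,T)$. The boundary values of $F$ from $\Pi$ satisfy $|F(t)|=e^{-W(t)}$ for almost all $t>T$, and $|F(is)|=1$ for almost all $s>0$.

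Let us show that $e^{uz}F(z)$ is bounded in $\Pi$ for every real $u$. This is clear for $u\le0$. For $u>0$, the condition $W(t)/t\to\infty$ gives $\ln|F(z)|\le C_u-u\,\re z$ almost everywhere on $\partial\Pi$. We apply (F1) to $F(\sqrt w)$. The Poisson integral of the function $\sqrt{\max\{\xi,0\}}$ in the upper half-plane equals $\re\sqrt w$, so the same inequality holds inside $\Pi$.

Let $P\neq0$ be a real polynomial of degree at most $r+1$, and put $R(z)=P(z)(1+z)^{-r-3}$. Then $e^{uz}R(z)F(z)=O((1+|z|)^{-2})$ in $\Pi$. By Cauchy's theorem, the integrals of this function along all rays from the origin in $\Pi$ are equal. Passing to the two boundary rays by dominated convergence, we get
$$
\int_0^\infty e^{ut}R(t)F(t)\,dt=i\int_0^\infty e^{ius}R(is)F(is)\,ds,\quad u\in\bR.
$$
The function $g(t)=R(t)\,\im F(t)$ vanishes on $(0,T)$. Taking imaginary parts, we find that
$$
\int_{t_0}^\infty e^{ut}g(t)\,dt=\frac12\int_{-\infty}^\infty e^{ius}\psi(s)\,ds,
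$$
where $\psi(s)=R(is)F(is)$ and $\psi(-s)=\overline{\psi(s)}$ for $s>0$. The right-hand side is the Fourier transform of a non-zero integrable function. Hence it tends to zero at infinity and does not vanish identically, so $g$ is non-zero.

The moment conditions are $r+1$ homogeneous linear equations for the $r+2$ coefficients of $P$. We take a non-zero solution and normalize it so that $|R|\le1$ on $(0,\infty)$. \hfill$\Box$

\subsection{The case $\gamma=0$}

Assume (1.9) and define
$$
\rho(t)=-\ln P(X\ge t_0)+4\int_{t_0}^{2\max\{t,t_0\}}\frac{Q(s)}{s^2}\,ds,\quad t\ge1.
$$
Inequality (3.2) is obvious for $t\le t_0$. For $t\ge t_0$ it follows from Jensen's inequality:
$$
P(X\ge t)\ge\int_t^{2t}e^{-Q(s)}ds\ge\exp\left\{-\frac1t\int_t^{2t}Q(s)\,ds\right\}\ge e^{-t\rho(t)}.
$$
By Fubini's theorem and (1.9), $\int_1^\infty\rho(t)t^{-2}dt<\infty$. Since also $\rho(t)\to\infty$, Lemma 3.3 applies to
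$$
W(t)=Q(t)+t\big(\rho(4t)+4\big).
$$
With the function $g$ that it provides, put $P_{\tilde X}=P_X+g(t)dt$. This is a probability measure, because $|g|\le e^{-Q}$ and $\int g\,dt=0$. It differs from $P_X$ and has the same first $r$ moments. For every $x>0$, the measure $\s=xg(t)dt$ satisfies (3.3), and $D(u)=x\int e^{ut}g(t)dt\to0$. Lemma 3.2 completes the proof of Theorem 1.2. \hfill$\Box$

\section{Integer-valued weights}

In this section we prove Theorem 1.3. In both parts it is convenient to use the variable $s=e^{u/4}$.

\subsection{Uniqueness}

Let $n^4p_n^{1/n}\to0$. Then $p_n\le C_\vep\,\vep^{4n}/(4n)!$ for every $\vep>0$, and so $H(4\ln s)\le C_\vep e^{\vep s}$. Lemma 2.1 with $a=0$ shows that
$$
\left|\int s^{4t}d\s(t)\right|\le C,\qquad\int s^{4t}d|\s|(t)\le C_\vep e^{\vep s},\qquad s\ge1.
\eqno(4.1)
$$
We first prove that $\tilde\nu$ gives no mass to $(2,\infty)\setminus\bN$.

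For complex $\lambda$ with $\re\lambda>0$ and $|\lambda|\le1$, put
$$
A(t,\lambda)=\int_1^\infty e^{-\lambda s}s^{4t-5}ds.
$$
The second bound in (4.1) justifies the use of Fubini's theorem, and the first then gives $|\int A(t,\lambda)d\s(t)|\le C$ uniformly in $\lambda$. For $t>2$ we have
$$
\big|A(t,\lambda)-\Gamma(4t-4)\lambda^{4-4t}\big|\le\int_0^1s^{4t-5}ds\le1.
\eqno(4.2)
$$
For $0<t\le2$ we turn the path of integration into the ray $s=1+y/\lambda$, $y\ge0$, on which $|s|\ge1$. This gives
$$
|A(t,\lambda)|\le|\lambda|^{-1}\int_0^\infty e^{-y}(1+y/|\lambda|)^3dy\le C|\lambda|^{-4}.
$$
Combining these three estimates and multiplying by $\lambda^4$, we see that the function
$$
\Lambda(\lambda)=\int_{(2,\infty)}\Gamma(4t-4)\,\lambda^{8-4t}\,d\s(t)
$$
is bounded in the half-disk $\re\lambda>0$, $|\lambda|\le1$.

By (4.1) and (4.2), used at the real point $|\lambda|$, the last integral converges absolutely. Dominated convergence along circles then extends the bound to the points $\lambda=-i\delta$, $0<\delta\le1$, where $\lambda^{8-4t}=\delta^{8-4t}e^{2\pi it}$. The function $1-\cos2\pi t$ vanishes on the support of $\nu$. Therefore
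$$
\int_{(2,\infty)}\Gamma(4t-4)\,\delta^{8-4t}(1-\cos2\pi t)\,d\tilde\nu(t)=\Lambda(\delta)-\re\Lambda(-i\delta)\le C.
\eqno(4.3)
$$
Both the measure and the integrand are non-negative. Letting $\delta\to0$, we conclude that $\tilde\nu((2,\infty)\setminus\bN)=0$.

Now consider $f(w)=\sum_{n\ge3}\s(\{n\})w^{n-3}$. By (4.1), this is an entire function of order at most $1/4$. For real $w\ge1$,
$$
w^3f(w)=\int w^td\s(t)-\int_{(0,2]}w^td\s(t)=O(w^2).
$$
Thus $f(w)\to0$ as $w\to+\infty$, and $f\equiv0$ by (F3). Hence $\s$ is concentrated on $(0,2]$. Lemma 2.2, applied with $a=0$ and with $e^{2u}$ in the role of $H(u)$, gives $\s=0$. Part i) is proved.

\subsection{Non-uniqueness}

By Theorem 1.2, it is enough to consider $\gamma=0$. There are $\delta\in(0,1)$ and $n_0$ such that $p_n\ge(\delta/n)^{4n}$ for $n\ge n_0$. It follows that (3.2) holds with $\rho(t)=4\ln t+C_0$ for a suitable $C_0\geq 0$. For this choice, $e^{t(\rho(4t)+3)}=(C_1t)^{4t}$ with a constant $C_1$.

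Fix an odd number $N>\max\{r,2n_0\}$. Put $\eta=\min\{\delta,1/(2C_1)\}$ and $\omega=\eta/(4N+2)$, and consider the even entire function
$$
d(s)=s^{2N}(1-s^2)^N\left(\frac{\sin\omega s}{\omega s}\right)^{4N+1}=\sum_{m\ge N}d_ms^{2m}.
\eqno(4.4)
$$
The last two factors are power series in $-s^2$ with non-negative coefficients. Since $N$ is odd, $d_m\ge0$ for odd $m$. Also, for $s>0$,
$$
\sum_m|d_m|s^{2m}=s^{2N}(1+s^2)^N\left(\frac{\sinh\omega s}{\omega s}\right)^{4N+1}\le C_2e^{\eta s}.
$$
Taking $s=2m/\eta$, we obtain
$$
|d_m|\le C_2\left(\frac{e\eta}{2m}\right)^{2m}\le C_2\left(\frac\eta t\right)^{4t},\quad\hbox{where }t=m/2.
\eqno(4.5)
$$

Let $P_{\tilde X}$ be obtained from $P_X$ by adding the mass $d_m/C_2$ at each point $m/2$, $m\ge N$. Negative masses are added only at integers $n\ge n_0$, and by (4.5) they do not exceed $p_n$ in absolute value. Thus $P_{\tilde X}$ is non-negative.

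The Laplace transform of $P_{\tilde X}-P_X$ equals $d(e^{u/4})/C_2$. It has a zero of order $N>r$ at $u=0$, so $P_{\tilde X}$ is a probability measure with the same first $r$ moments as $P_X$. It tends to zero as $u\to+\infty$, because $d(s)=O(1/s)$ on the real axis. Finally, (3.3) follows from (4.5), since $C_1\eta\le1/2$. Lemma 3.2 gives part ii). Theorem 1.3 is proved. \hfill$\Box$

\section{Auxiliary statements and supplementary results}

\subsection{Facts from function theory}

We have used the following classical statements. The first two can be found in \cite[Chapter II]{Ga} and the third in \cite[Chapter 3]{Bo}.

\vs
(F1) A bounded analytic function $f\not\equiv0$ in the upper half-plane has non-tangential limits $f(\xi)$ almost everywhere on $\bR$, and $\int(1+\xi^2)^{-1}\ln|f(\xi)|\,d\xi>-\infty$. In the half-plane, $\ln|f|$ does not exceed the Poisson integral of $\ln|f(\xi)|$.

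\vs
(F2) If $h\ge0$ and $\int_0^\infty h(y)(1+y^2)^{-1}dy<\infty$, then the outer function
$$
\exp\left\{-\frac2\pi\int_0^\infty\frac{\zeta\,h(y)}{\zeta^2+y^2}\,dy\right\},\quad\re\zeta>0,
$$
is analytic, bounded by 1 in modulus and real on the positive axis. For almost all $y>0$, its non-tangential limit at $iy$ has modulus $e^{-h(y)}$.

\vs
(F3) An entire function of order less than $1/2$ that is bounded on a half-line is constant.

\subsection{The ratio condition}

\n{\bf Lemma 5.1.} {\it i) Let $X$ have a density $e^{-Q}$ on $[t_0,\infty)$, $t_0>0$, where $Q$ is locally Lipschitz and $Q'(t)\to\ell\in[0,\infty]$ as $t\to\infty$. Then (1.8) holds with $\gamma=1/\ell$.

ii) Let $X$ take values in $\bN$, with $p_n>0$ and $p_{n+1}/p_n\to0$. Then (1.8) holds with $\gamma=0$.}

\vs\n{\it Proof of Lemma 5.1.} i) Put $v_j=\int_{t_0}^\infty t^je^{-Q(t)}dt$. Then $v_j^{1/j}\to\infty$, and hence $V_j/v_j\to1$. We integrate by parts, letting the upper limit tend to infinity along a sequence on which $t^{j+1}e^{-Q(t)}\to0$. This gives
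$$
(j+1)v_j=\int_{t_0}^\infty Q'(t)\,t^{j+1}e^{-Q(t)}dt-t_0^{j+1}e^{-Q(t_0)}.
$$
The probability measures $v_{j+1}^{-1}t^{j+1}e^{-Q(t)}dt$ give vanishing mass to every bounded interval as $j\to\infty$. Therefore $(j+1)v_j/v_{j+1}\to\ell$.

ii) Fix $\vep>0$ and put $N=\lceil\vep j\rceil$. If $j$ is large and $n\ge N$, the ratio of consecutive terms of the series $\sum n^{j+1}p_n$ is at most $e^{2/\vep}p_{n+1}/p_n\le1/2$. Hence $V_{j+1}\le NV_j+2N^{j+1}p_N\le3NV_j$, and the upper limit of the ratio in (1.8) is at most $3\vep$. \hfill$\Box$

\subsection{Proof of Corollaries A, B and C}

A. If $b<\infty$, then $X$ is sub-Gaussian and $u^{-1}\ln H'(u)\to b$. By (1.3), $e^{au_k}=k^{a/b+o(1)}$. Denote by $\alpha$ the upper limit in (1.10). If $\alpha<1$, then (1.7) holds for every $a\in(\alpha b,b)$, and Theorem 1.1 gives $a^*\le\alpha b$. If $a^*<b$, the converse part of that theorem gives $\alpha\le a^*/b$. These two implications prove (1.10).

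\vs
B. Since $Q$ is convex and $e^{-Q}$ is integrable, we may increase $t_0$ and assume that $t_0\ge1$, $Q\ge0$ and $Q'\ge c>0$ on $[t_0,\infty)$, where $Q'$ is the right derivative. If $\int^\infty Q(t)t^{-3}dt<\infty$, then Lemma 5.1 and Theorem 1.2 show that $\nu$ is not asymptotically determinate.

Suppose that the integral diverges. Given $t\ge t_0$, take $u=Q'(t)/2$. By convexity, $u(s-t)\le(Q(s)-Q(t))/2$ for all $s\ge t_0$. Hence
$$
e^{-ut}H(u)\le e^{-Q(t)/2}\left(e^{Q(t_0)/2}+\int_{t_0}^\infty e^{-Q(s)/2}ds\right).
$$
Thus $I(t)\ge Q(t)/2-C$, condition (1.6) holds, and Theorem 1.1 applies.

In both examples $Q$ is eventually convex, except possibly in the second one with $\alpha\le1$. In that case $Q'$ has a finite limit, so $\gamma>0$ and Theorem 1.2 applies directly.

\vs
C. In the first example, $n^4p_n^{1/n}=\mu e^\beta n^{4-\beta}(1+o(1))$, and $\gamma=0$ by Lemma 5.1. In the second, $n^4p_n^{1/n}\to0$. Both assertions follow from Theorem 1.3. \hfill$\Box$

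\subsection{Symmetric weights and tails}

Let $X$ and $\tilde X$ be symmetric, with finite moments and without an atom at zero, and let $|X|$ satisfy (1.6). The two intensities may be different. {\it If $\ln(\tilde M_{2k}/M_{2k})$ is bounded, then $\tilde\nu=\nu$.} Indeed, the odd moments vanish, and termwise comparison in (2.1) shows that $D$ is bounded on $[0,\infty)$. The negative half-line gives a bounded contribution to $D$. Hence the restriction of $\s$ to $(0,\infty)$ satisfies (2.4) with $a=0$ and with the moment generating function of $|X|$. It vanishes by Lemma 2.2, and $\s=0$ by symmetry. This covers the centered normal, centered Bernoulli and triangular weights considered in \cite{Kh}.

Finally, let us return to positive weights, and assume either (1.6) or the hypothesis on $X$ of Theorem 1.3 i). {\it If the ratio $P(\tilde Y>y)/P(Y>y)$ stays between two positive constants as $y\to\infty$, then $\tilde\nu=\nu$.} Both tails are positive and monotone, so such bounds hold for all $y>0$. They pass to the ratio $\tilde M_k/M_k$ by the formula $M_k=k\int_0^\infty y^{k-1}P(Y>y)\,dy$, and it remains to apply the corresponding theorem. Thus, within this class of laws, the exact coincidence on a half-line required in \cite{Ib} can be replaced by comparability of the tails.

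\end{document}
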